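\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Linear Convergence of Proximal Iteratively Reweighted $\ell_1$ Methods for All but Finitely Many Regularization Parameters}
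\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal iteratively reweighted $\ell_1$ method for $\ell_p$ regularization is known to converge linearly or sublinearly, depending on a Kurdyka-\L ojasiewicz exponent at its limit. We give conditions, none involving the limit, under which it converges linearly from every starting point for all but finitely many regularization parameters. For least squares this holds for all data when $p$ avoids a finite set of algebraic numbers that depends only on the number of variables. It holds for every $p\in(0,1)$ when the data are in general position in an explicit sense. For a class of analytic semi-algebraic losses it holds for every transcendental $p$ and can fail for every rational $p$. For an arbitrary Lipschitz differentiable semi-algebraic loss it holds for all but finitely many $p$.
\end{abstract}

\section{Introduction}

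Sparse solutions in regression and signal recovery are often computed from the model
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n|x_i|^p,
\end{equation}
with a smooth loss $f$, an exponent $p\in(0,1)$ and a regularization parameter $\lambda>0$. The basic example is the least squares loss $f(x)=\frac12\|Ax-b\|^2$.

Iteratively reweighted $\ell_1$ methods \cite{CWB,CZ,Lu} treat \eqref{P} through a sequence of weighted $\ell_1$ problems. Wang, Zeng and Wang \cite[Theorem 10]{WZW} analyzed the proximal version, PIRL1, assuming that a smoothed form of $F$ has the Kurdyka-\L ojasiewicz (KL) property with exponent $\theta$. They proved a linear rate for $\theta\le\frac12$ and the rate $O(k^{-(1-\theta)/(2\theta-1)})$ for $\theta>\frac12$; see \cite{WZW2} for an extrapolated version. For semi-algebraic $f$ and rational $p$ some exponent exists, but the theorem does not say which case occurs. All their least squares experiments showed a linear rate.

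The closest results on this question are of two kinds. Results of the first kind assume something about the limit. Zeng, Lin and Xu \cite{ZLX} obtained a linear rate for iterative thresholding under conditions at the limit point. For least squares, Hu, Li, Meng and Yang \cite{HLMY} proved linear convergence of descent methods whose limit is a local minimizer, and Li, Meng and Yang \cite[\S5.4]{LMY} showed that the KL exponent at a nonzero local minimizer is $\frac12$. Results of the second kind perturb the problem. Bai, Hu, Wang and Yang \cite[Theorem 2.8 and its proof]{BHWY} showed by Sard's theorem that almost every linear perturbation of $F$ has only nondegenerate stationary points. Bottman, Cooper and Lerario \cite{BCL} obtained the same conclusion for smooth losses with a generically weighted quadratic penalty. These two results use $n$ free parameters and give no information about a prescribed instance of \eqref{P}.

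In this paper we keep the loss fixed and assume nothing about the limit. The main result, Theorem~\ref{thm.rate}, states that \emph{for all but finitely many $\lambda$, PIRL1 converges linearly from every starting point} in each of the following cases:
\begin{enumerate}
\item[(a)] least squares with arbitrary $A$ and $b$, for $p$ outside a finite set $E_n$ of algebraic numbers that depends only on $n$;
\item[(b)] least squares with data in general position (Definition~\ref{def.gp}), for every $p$;
\item[(c)] analytic semi-algebraic losses satisfying a condition at the origin, for $p$ transcendental or algebraic of degree at least $n$;
\item[(d)] any Lipschitz differentiable semi-algebraic loss, for $p$ outside a finite set that depends on the loss.
\end{enumerate}
Moreover, only $O(\log(1/\tau))$ iterates have optimality residual above $\tau$, uniformly over the runs in a given ball. For least squares, both conclusions also hold for all data and all $p$ once $\lambda$ is small enough. Section~\ref{sec.ex} shows that the exceptional values of $\lambda$ cannot be removed, and that (c) fails for every rational $p$. We do not determine $E_n$, and we do not know whether it is empty.

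Sard's theorem does not give such results from the single parameter $\lambda$. Instead, we suppose that there is a curve of degenerate stationary points, extend the degeneracy to a larger complex set, and find a point or a limit of that set where the Hessian is positive definite. In (b) the extension uses the maximum principle. The other cases use a theorem of Ax \cite{Ax}. Its connection with real powers and cosets of tori is known from Zilber \cite{Zil}, and the dimension count in Lemma~\ref{lem.torus} is adapted from Bays, Kirby and Wilkie \cite[proof of Theorem 1.2]{BKW}. Lemma~\ref{lem.quad}(ii) is a variant of the classical fact that logarithmic potentials have real critical points \cite{Var}. The passage from an error bound to a linear rate follows Luo and Tseng \cite{LT}.

\subsection{Notation}

Throughout, $q:=1-p$, the norm $\|\cdot\|$ is Euclidean, and $\mathbb B_R$ is the closed ball of radius $R$ about $0$. The support of $x$ is $\mathcal I(x)$. The product $x\circ y$ and real powers of vectors are taken componentwise, while $x^\alpha:=\prod_i x_i^{\alpha_i}$ for $\alpha\in\Z^n$. For an index set $I$, we write $x_I$, $A_I$ and $Q_{II}$ for the subvector, the column submatrix and the principal submatrix. An empty matrix counts as positive definite with determinant $1$. We put $\CC^*:=\CC\setminus\{0\}$. The degree of $p$ over $\Q$ is $\deg p$, with $\deg p=\infty$ for transcendental $p$. Transcendence degrees are over $\R$.

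\section{Proximal iteratively reweighted $\ell_1$ method}

Algorithm~\ref{alg} is the method of \cite{WZW}. It is associated with the smoothed objective
\[
F(x,\epsilon):=f(x)+\lambda\sum_{i=1}^n(|x_i|+\epsilon_i)^p.
\]

\begin{algorithm}[H]
\caption{PIRL1}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mu\in(0,1)$, $\beta>L_f/2$, $x^0\in\R^n$, $\epsilon^0\in\R^n_{++}$.
\FOR{$k=0,1,2,\dots$}
\STATE $w_i^k=p(|x_i^k|+\epsilon_i^k)^{p-1}$ for $i=1,\dots,n$.
\STATE $x^{k+1}=\operatorname{argmin}_x\{\nabla f(x^k)^Tx+\frac\beta2\|x-x^k\|^2+\lambda\sum_i w_i^k|x_i|\}$.
\STATE Pick any $\epsilon^{k+1}$ with $0<\epsilon^{k+1}\le\mu\epsilon^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Part (i) of the following assumption is in force throughout. Part (ii) is needed only for statements about the iterates.

\begin{assumption}\label{ass}
(i) $f$ is semi-algebraic and differentiable, and $\nabla f$ is $L_f$-Lipschitz. (ii) There is $R>0$ with $\{x: F(x)\le F(x^0,\epsilon^0)\}\subset\mathbb B_R$ and $\|\epsilon^0\|\le R$.
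\end{assumption}

If $f$ is bounded below, then (ii) holds for every starting point.

\subsection{Basic properties}

\begin{proposition}[{\cite[Proposition 2(a)]{WZW}}]\label{prop.descent}
Under Assumption~\ref{ass}, all iterates lie in $\mathbb B_R$ and
\[
F(x^{k+1},\epsilon^{k+1})\le F(x^k,\epsilon^k)-(\beta-L_f/2)\|x^{k+1}-x^k\|^2.
\]
\end{proposition}

A point $x$ is \emph{stationary} for \eqref{P} if the residual
\[
\rho(x):=\big\|x\circ\nabla f(x)+\lambda p|x|^p\big\|
\]
vanishes. Up to the choice of norm, $\rho$ is the stopping criterion of \cite{WZW}.

We do not assume that $f$ is twice differentiable. The quotient $(\nabla f(x+sv)-\nabla f(x))/s$ is bounded and semi-algebraic in $s>0$, so it has a limit $f''(x;v)$ as $s\downarrow0$. The quotients are $L_f$-Lipschitz in $v$. Hence so is the limit, and the convergence is uniform for bounded $v$. The map $(x,v)\mapsto f''(x;v)$ is semi-algebraic.

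For $I=\mathcal I(x)$, put $D(x):=\diag(-\nabla_if(x)/x_i)_{i\in I}$. At a stationary point the diagonal entries are $\lambda p|x_i|^{p-2}>0$, and for $v$ supported in $I$,
\begin{equation}\label{eq.expand}
\nabla_IF(x+v)=f_I''(x;v)-qD(x)v_I+o(\|v\|).
\end{equation}

\begin{definition}\label{def.deg}
A stationary point $x$ with support $I$ is \emph{degenerate} if $f_I''(x;v)=qD(x)v_I$ for some $v\ne0$ supported in $I$. The set of $\lambda>0$ for which \eqref{P} has a degenerate stationary point is denoted by $\Lambda(f,p)$.
\end{definition}

For twice differentiable $f$, degeneracy means that $\nabla^2_{II}F(x)$ is singular.

\begin{definition}\label{def.gp}
The data $A\in\R^{m\times n}$, $b\in\R^m$ are \emph{in general position} if, for every $I$ with $b\notin\range A_I$, the columns of $A_I$ are linearly independent and the coefficient vector $(A_I^TA_I)^{-1}A_I^Tb$ has at most one zero entry.
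\end{definition}

This condition involves neither $p$ nor $\lambda$. If any $\min\{m,n\}$ columns of $A$ are independent, it holds for all $b$ outside finitely many subspaces of codimension two. It therefore holds almost surely in the experiments of \cite{WZW}.

\subsection{Definable sets and the theorem of Ax}

We say \emph{definable} for definable in the structure $\R_{\rm an,exp}$. This structure contains all semi-algebraic sets and the graph of $(t,p)\mapsto t^p$ on $t>0$. It is o-minimal and has analytic cell decomposition \cite{DM}. We use three standard consequences \cite{vdD}.
\begin{enumerate}
\item[(D1)] A definable subset of $\R$ is finite or contains an interval. The finite members of a definable family of sets have bounded cardinality.
\item[(D2)] A definable family of nonempty sets indexed by an interval has a definable selection, and this selection is analytic on some open subinterval.
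\item[(D3)] If all vertical sections of a definable subset of $\R^2$ are finite, then all but finitely many horizontal sections are finite.
\end{enumerate}
For an open interval $\Jcal$, let $\Mcal$ be the fraction field of the ring of real analytic functions on $\Jcal$.

\begin{theorem}[{Ax \cite[Theorem 3]{Ax}}]\label{thm.ax}
Let $v_1,\dots,v_k$, $k\ge1$, be analytic functions on $\Jcal$ that are $\Q$-linearly independent modulo constants. Then
\[
\trdeg\R(v_1,\dots,v_k,e^{v_1},\dots,e^{v_k})\ge k+1.
\]
\end{theorem}

\begin{lemma}\label{lem.alg}
Let $\mathcal E\subset\R^n\times\R$ be semi-algebraic, and let $x:\Jcal\to\R^n$ and $h:\Jcal\to\R$ be analytic. Suppose that for each $t$ the set $\{s:(x(t),s)\in\mathcal E\}$ is finite and contains $h(t)$. Then $h$ is algebraic over the subfield $\R(x):=\R(x_1,\dots,x_n)$ of $\Mcal$.
\end{lemma}

\begin{proof}
Describe $\mathcal E$ by sign conditions on finitely many polynomials. For each $t$, one of them, $P$, satisfies $P(x(t),h(t))=0$ and $P(x(t),\cdot)\not\equiv0$; otherwise the section would contain a neighborhood of $h(t)$. The same $P$ serves for uncountably many $t$. By analyticity $P(x,h)=0$ in $\Mcal$, and $P(x,\cdot)$ is a nonzero polynomial over $\R(x)$.
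\end{proof}

\section{The finiteness of degenerate parameters}\label{sec.fin}

Every hypothesis in this section is preserved when we fix some variables at zero, which lowers $n$, or change the signs of some variables. There are finitely many sign patterns, so it suffices to consider stationary points in $\R^n_{++}$.

After this reduction, if $\Lambda(f,p)$ is infinite, then (D1) and (D2) give an open interval $\Jcal$ and an analytic map $x:\Jcal\to\R^n_{++}$ such that $x(\lambda)$ is a degenerate stationary point for each $\lambda\in\Jcal$. We call this map a \emph{degenerate branch}. It is not constant, because a positive stationary point determines $\lambda$.

The first lemma will show that a branch is Zariski dense in a cone defined by monomial equations. The exponent is allowed to be a function, for use in Proposition~\ref{prop.semi}.

\begin{lemma}\label{lem.torus}
Let $x:\Jcal\to\R^n_{++}$ be analytic and not constant. Let $p$ be an analytic function on $\Jcal$, possibly constant, which is not a root in $\Mcal$ of any nonzero rational polynomial of degree less than $n$. Suppose that $p$ and all $(x_i/x_1)^p$ are algebraic over $\R(x)$. Put
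\[
\Gamma:=\{\alpha\in\Z^n: x^\alpha\text{ is constant on }\Jcal\},\qquad r:=n-\rank\Gamma.
\]
Then $\trdeg\R(x)=r$, and $\sum_i\alpha_i=0$ for every $\alpha\in\Gamma$.
\end{lemma}

\begin{proof}
Let $K$ be the field of elements of $\Mcal$ that are algebraic over $\R(x)$, and let $u_i:=\log x_i$. Define the $\Q$-vector spaces
\[
U:=\R+\sum_i\Q u_i,\qquad V:=U+\sum_i\Q\,p(u_i-u_1).
\]
Then $\dim_\Q U/\R=r\ge1$. Each $x_i$ is a constant times a product of rational powers of $r$ fixed coordinates, so $\trdeg K\le r$.

Let $\pi:\Mcal\to\Mcal/K$ be the $K$-linear quotient map, and let $d$ be the dimension of the $K$-span of the $\pi(u_i)$. Then $\trdeg K(u_1,\dots,u_n)\le\trdeg K+d$. This field contains all the functions $u_i$ and $p(u_i-u_1)$, and also their exponentials. Choose a basis of $V/\R$ among these functions. Theorem~\ref{thm.ax} gives
\begin{equation}\label{eq.ax}
r+\dim_\Q V/U+1\le\trdeg K+d.
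\end{equation}

To bound $d$, put $W:=\pi(U)$, $W_0:=\sum_i\Q\,\pi(u_i-u_1)$ and $N:=\{w\in W_0: pw\in W\}$. Let $k:=\dim_\Q N\le n-1$. Since $\pi(V)=W+pW_0$,
\[
\dim_\Q V/U\ge\dim_\Q(W+pW_0)/W=\dim_\Q W_0-k.
\]
Extend a basis $w_1,\dots,w_k$ of $N$ to a basis $(w_j)$ of $W$. For $i\le k$ we have $pw_i=\sum_jM_{ij}w_j$ with rational $M_{ij}$. The determinant of $(p\delta_{ij}-M_{ij})_{i,j\le k}$ is a monic rational polynomial of degree $k$ in $p$, so it is a nonzero element of $K$. Hence $w_1,\dots,w_k$ are $K$-linear combinations of the remaining $w_j$, and $d\le\dim_\Q W-k$. Substituting both bounds in \eqref{eq.ax},
\[
r+1\le\trdeg K+\dim_\Q W/W_0.
\]
The two terms on the right are at most $r$ and $1$. Thus $\trdeg K=r$ and $W\ne W_0$. If some $\alpha\in\Gamma$ had $\sum_i\alpha_i\ne0$, the relation $\sum_i\alpha_i\pi(u_i)=0$ would give $\pi(u_1)\in W_0$, and so $W=W_0$.
\end{proof}

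\begin{lemma}\label{lem.quad}
Let $S$ be a real positive semidefinite $k\times k$ matrix, $d\in\CC^k$ and $\nu\in(\CC^*)^k$. Consider the system $\xi\circ(d-S\xi)=\nu$ for $\xi\in\CC^k$.
\begin{enumerate}
\item[(i)] It has finitely many solutions.
\item[(ii)] If $d$ is real and every $\nu_i$ is real and negative, then every solution is real.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\eta:=d-S\xi$.

(i) Otherwise the solution set contains an irreducible algebraic curve. On its smooth projective model, $\xi_i$ and $\eta_i$ are meromorphic. They have no common pole, since $\xi_i\eta_i=\nu_i$. At any point take a local coordinate $\zeta$ and an integer $j\ge1$, and let $a\in\CC^k$ be the coefficient of $\zeta^{-j}$ in $\xi$. The corresponding coefficient of $\eta$ is $-Sa$. The vectors $a$ and $Sa$ have disjoint supports, so $\bar a^TSa=0$, and hence $Sa=0$. Thus $\eta$ has no poles and is constant. Then $\xi$ is constant too, a contradiction.

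(ii) From $\eta_i=\nu_i/\xi_i$ we obtain
\[
\sum_i\frac{|\nu_i|}{|\xi_i|^2}(\im\xi_i)^2=(\im\xi)^T\im\eta=-(\im\xi)^TS\im\xi\le0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop.degree}
Let $\deg p\ge n$. Suppose that $f$ is a convex quadratic, or that $f$ is real analytic on $\R^n$ and
\begin{equation}\label{eq.origin}
\nabla^2_{JJ}f(0)\succ0\quad\text{for }J:=\{i:\nabla_if(0)=0\}.
\end{equation}
Then $\Lambda(f,p)$ is finite.
\end{proposition}

Condition \eqref{eq.origin} holds if $\nabla^2f(0)\succ0$, and also if no partial derivative of $f$ vanishes at $0$. It does not require convexity.

\begin{proof}
Suppose that there is a degenerate branch. Define, on $\R^n_{++}$,
\[
g(x):=-x\circ\nabla f(x),\qquad\Delta(x):=\det(\nabla^2f(x)-qD(x)).
\]

\emph{Step 1: the degeneracy extends to a cone.} On the branch, $g_i=\lambda px_i^p$. By Lemma~\ref{lem.alg} applied to the graph of $g_i$, the functions $(x_i/x_1)^p=g_i/g_1$ are algebraic over $\R(x)$. So Lemma~\ref{lem.torus} applies. Fix a point $\bar x$ of the branch, and put $\bar g:=g(\bar x)>0$,
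\[
T:=\{x\in(\CC^*)^n: x^\alpha=\bar x^\alpha\text{ for all }\alpha\in\Gamma\},\qquad T_+:=T\cap\R^n_{++}.
\]
The group $\Z^n/\Gamma$ is torsion-free because the branch is positive. Hence $T$ is isomorphic to $(\CC^*)^r$ through a monomial map with positive coefficients. In particular $T$ is irreducible, and $T_+$ is a connected semi-algebraic analytic manifold of dimension $r$ that is Zariski dense in $T$. Since $\sum_i\alpha_i=0$ on $\Gamma$, the set $T_+$ is invariant under multiplication by positive scalars.

Let $\psi$ be an analytic semi-algebraic function on $T_+$ that vanishes on the branch. If $\psi\not\equiv0$, its zero set has dimension less than $r$, and so does the Zariski closure of that set \cite[\S2.8]{BCR}. This contradicts $\trdeg\R(x)=r$. Thus $\psi\equiv0$.

On the branch, $\Delta=0$, and $g^\alpha=(x^\alpha)^p=\bar g^\alpha$ for $\alpha\in\Gamma$. Writing $\alpha=\alpha_+-\alpha_-$ for the positive and negative parts, we conclude that
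\begin{equation}\label{eq.cone}
\Delta(x)=0,\qquad g(x)^{\alpha_+}=\bar g^\alpha g(x)^{\alpha_-}\qquad(x\in T_+,\ \alpha\in\Gamma).
\end{equation}

\emph{Step 2: passage to the origin.} Put $c:=-\nabla f(0)$, $Q:=\nabla^2f(0)$, $I_1:=\{i:c_i\ne0\}$ and $J:=\{i:c_i=0\}$. Let $I_3$ consist of the $i\in J$ for which $(Qx)_i$ vanishes identically on $T$, and let $I_2:=J\setminus I_3$. If $f$ is quadratic, then $I_3=\emptyset$, since $\bar g>0$. Under either hypothesis, therefore,
\begin{equation}\label{eq.psd}
Q_{JJ}\succeq0,\qquad Q_{I_3I_3}\succ0.
\end{equation}

Let $x\in T_+$ and $s\downarrow0$. The $i$th diagonal entry of $D(sx)$ is $c_i/(sx_i)-(Qx)_i/x_i+O(s)$. In the determinant $\Delta(sx)=0$, multiply the rows indexed by $I_1$ by $s$ and pass to the limit. This gives
\begin{equation}\label{eq.limitdet}
\det\big(Q_{JJ}+q\diag((Qx)_i/x_i)_{i\in J}\big)=0.
\end{equation}
By Zariski density, \eqref{eq.limitdet} holds on all of $T$.

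For $i\in I':=I_1\cup I_2$, define $\hat g_i(x):=c_ix_i$ if $i\in I_1$, and $\hat g_i(x):=-x_i(Qx)_i$ if $i\in I_2$. Let $T^\circ$ be the nonempty Zariski open subset of $T$ on which no $\hat g_i$ vanishes. For $x\in T_+\cap T^\circ$ and $i\in I_j$, $j=1,2$, we have $g_i(sx)=s^j(\hat g_i(x)+o(1))$. If $\alpha\in\Gamma$ is supported in $I'$, then \eqref{eq.cone} shows that $g_{I'}(sx)^\alpha$ equals the nonzero constant $\bar g^\alpha$ for small $s$. The powers of $s$ must therefore cancel, and $\hat g(x)^\alpha=\bar g^\alpha$. By density again, $\hat g$ maps $T^\circ$ into
\[
T':=\{\nu\in(\CC^*)^{I'}:\nu^\alpha=\bar g^\alpha\text{ for all }\alpha\in\Gamma\cap\Z^{I'}\}.
\]
The group $\Z^{I'}/(\Gamma\cap\Z^{I'})$ embeds in $\Z^n/\Gamma$. So $T'$ is irreducible of dimension at most $r$, and its positive points are Zariski dense. Since $T'=-T'$, its points with all entries negative are Zariski dense as well.

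\emph{Step 3: a point with positive definite matrix.} Suppose that $x\in T^\circ$ and $\hat g(x)=\nu$. Then $x_i=\nu_i/c_i$ for $i\in I_1$. By \eqref{eq.psd}, the equations $(Qx)_{I_3}=0$ determine $x_{I_3}$ from $x_{I_1}$ and $\xi:=x_{I_2}$. Eliminating $x_{I_3}$ leaves
\[
\xi\circ(d-S\xi)=\nu_{I_2},
\]
where $S\succeq0$ is the Schur complement of $Q_{I_3I_3}$ in $Q_{JJ}$, and $d$ is a real matrix times $x_{I_1}$. By Lemma~\ref{lem.quad}(i), $\hat g$ has finite fibers on $T^\circ$. Its image is thus a constructible subset of $T'$ of dimension $r$, and so contains a dense Zariski open subset of $T'$.

We can therefore choose $x\in T^\circ$ such that all entries of $\nu=\hat g(x)$ are negative. Then $d$ is real, and $\xi$ is real by Lemma~\ref{lem.quad}(ii). It follows that $(Qx)_i/x_i=-\nu_i/x_i^2>0$ for $i\in I_2$, while $(Qx)_i=0$ for $i\in I_3$. By \eqref{eq.psd}, the matrix in \eqref{eq.limitdet} is positive definite. This is a contradiction.
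\end{proof}

The next result needs no arithmetic condition on $p$.

\begin{proposition}\label{prop.ls}
Let $f(x)=\frac12\|Ax-b\|^2$, and let $p\in(0,1)$ be arbitrary.
\begin{enumerate}
\item[(i)] There is $\lambda_0>0$ such that $\Lambda(f,p)\cap(0,\lambda_0)=\emptyset$.
\item[(ii)] If the data are in general position, then $\Lambda(f,p)$ is finite.
\end{enumerate}
\end{proposition}

\begin{proof}
Given a positive degenerate stationary point $x$, put $\sigma:=(\lambda p)^{-1/(2-p)}$, $z:=\sigma x$ and $y:=z^{-q}$. Then
\begin{equation}\label{eq.scaled}
y=A^T(\sigma b-Az),\qquad |y|=|z|^{-q},\qquad\det(A^TA-qD)=0,\quad D:=\diag(y_i/z_i).
\end{equation}

We first examine an arbitrary sequence of solutions $(z,y,\sigma)\in(\CC^*)^{2n}\times\CC$ of \eqref{eq.scaled}, omitting the sequence index. After passing to a subsequence, the coordinates split into three sets $B$, $M$ and $Z$ with
\[
|z_i|\to\infty\ \ (i\in B),\qquad(z_i,y_i)\to(z_i^*,y_i^*)\in(\CC^*)^2\ \ (i\in M),\qquad z_i\to0\ \ (i\in Z).
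\]
Thus $y_i\to0$ and $D_{ii}\to0$ on $B$, and $|D_{ii}|\to\infty$ on $Z$. Let $\Pi$ be the orthogonal projector onto $(\range A_B)^\perp$. Since $A_B^T(\sigma b-Az)=y_B\to0$, the component of $\sigma b-Az$ in $\range A_B$ tends to zero. Hence
\begin{equation}\label{eq.resid}
\sigma b-Az=\sigma\Pi b-\Pi A_Mz_M^*+o(1).
\end{equation}
If $|\sigma|\to\infty$, we multiply by $A_M^T$ and use the convergence of $y_M$ to obtain
\begin{equation}\label{eq.middle}
A_M^T\Pi b=0,\qquad y_M^*=-A_M^T\Pi A_Mz_M^*.
\end{equation}

(i) Otherwise there is a sequence of positive solutions with $\sigma\to\infty$. By \eqref{eq.middle}, $(z_M^*)^Ty_M^*\le0$, which forces $M=\emptyset$. Take $v\ne0$ with $A^TAv=qDv$. Then $Av\ne0$, and $Av$ is an eigenvector with eigenvalue $q$ of the symmetric matrix
\[
AD^{-1}A^T=A_BD_{BB}^{-1}A_B^T+o(1).
\]
The nonzero eigenvalues of $A_BD_{BB}^{-1}A_B^T$ tend to infinity, because this matrix has the same range as $A_BA_B^T$ and dominates $(\max_{i\in B}D_{ii})^{-1}A_BA_B^T$. So every eigenvalue of $AD^{-1}A^T$ tends to $0$ or to $\infty$, a contradiction.

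(ii) Suppose that there is a degenerate branch. Let $X$ be the closed algebraic subset of $(\CC^*)^{2n}$ consisting of the $(z,y)$ with
\[
y+A^TAz\in\CC A^Tb,\qquad\det(A^TA-q\diag(y_i/z_i))=0.
\]
Near each point, the holomorphic map $\omega:=\log y+q\log z$ is defined up to an additive constant. Let $\Sigma$ be the set of points of $X$ that satisfy $|y|=|z|^{-q}$ and are not isolated in their fiber of $\omega|_X$. The local dimension of the fibers of a holomorphic map on an analytic set is upper semicontinuous \cite[Chapter V]{Loj}. Hence $\Sigma$ is closed in $(\CC^*)^{2n}$. Through each point of $\Sigma$ passes a nonconstant holomorphic disc inside the fiber. This disc lies in $\Sigma$, and $y$ is not constant on it.

The branch gives an analytic curve in $X$ on which $\omega=0$. If this curve were constant, then $\sigma A^Tb$ would be constant, so $A^Tb=0$ and $0<z^Ty=-\|Az\|^2$, which is impossible. Thus $\Sigma\ne\emptyset$.

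We claim that $y$ is unbounded on $\Sigma$. If not, then
\[
\Psi:=\sum_i\big(|y_i|^2+\log|y_i|\big)
\]
has compact superlevel sets in $\Sigma$, so it attains its maximum there. On a disc through a maximizer, $\Psi$ is subharmonic, with Laplacian $4\sum_i|y_i'|^2\not\equiv0$. This contradicts the maximum principle and proves the claim.

Take a sequence of solutions of \eqref{eq.scaled} with $\|y\|\to\infty$. By \eqref{eq.resid}, $|\sigma|\to\infty$ and $\Pi b\ne0$. Put $I:=B\cup M$. By \eqref{eq.middle}, $\Pi b$ is orthogonal to $\range A_I$, while $b-\Pi b\in\range A_B$. So $b\notin\range A_I$, the columns of $A_I$ are independent, and the least squares coefficients of $b$ on $A_I$ vanish on $M$. General position gives $|M|\le1$. By \eqref{eq.middle} again, $y_i^*/z_i^*$ is then real and nonpositive for $i\in M$. Thus $D_{II}$ converges to a real matrix $D^*\preceq0$, and
\[
0=\frac{\det(A^TA-qD)}{\prod_{i\in Z}(-qD_{ii})}\longrightarrow\det(A_I^TA_I-qD^*)>0,
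\]
a contradiction.
\end{proof}

For a general semi-algebraic loss we let the exponent vary.

\begin{proposition}\label{prop.semi}
For each $\lambda>0$, only finitely many $p\in(0,1)$ satisfy $\lambda\in\Lambda(f,p)$.
\end{proposition}

\begin{proof}
Consider the semi-algebraic set
\[
\mathcal E:=\{(x,t)\in\R^n_{++}\times\R: D(x)\succ0\text{ and }f''(x;v)=tD(x)v\text{ for some }v\ne0\}.
\]
We show that its section over each $x$ is finite. The functions $v\mapsto s^{-2}(f(x+sv)-f(x)-s\nabla f(x)^Tv)$ vanish at $0$, and their gradients converge locally uniformly to $f''(x;\cdot)$ as $s\downarrow0$. So they converge to a $C^1$ semi-algebraic function $\varphi$, positively homogeneous of degree two, with $\nabla\varphi=f''(x;\cdot)$. If $\nabla\varphi(v)=tD(x)v$, then Euler's identity gives $2\varphi(v)=t\,v^TD(x)v$. Consequently $t$ is a critical value of $2\varphi(v)/v^TD(x)v$ on $\R^n\setminus\{0\}$. A $C^1$ semi-algebraic function has finitely many critical values, since its critical set is a finite union of connected $C^1$ manifolds. The section is therefore finite.

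Suppose that the proposition fails. By (D1) and (D2), there is an analytic curve $p\mapsto x(p)\in\R^n_{++}$ of degenerate stationary points. Then $(x(p),1-p)\in\mathcal E$, so the identity function $p$ is algebraic over $\R(x)$ by Lemma~\ref{lem.alg}. In particular $x$ is not constant. By the same lemma, each $x_i^p=-x_i\nabla_if(x)/(\lambda p)$ is algebraic over $\R(x)$. The identity function is transcendental over $\Q$, so Lemma~\ref{lem.torus} applies to the curve $(1,x_1,\dots,x_n)$ in $\R^{n+1}_{++}$. But the lattice of this curve contains $(1,0,\dots,0)$, whose entries do not sum to zero. This is a contradiction.
\end{proof}

We now collect these results.

\begin{theorem}\label{thm.finite}
For each $n$ there are an integer $N_n$ and a finite set $E_n$ of algebraic numbers of degree less than $n$, and for each $f$ there is a finite set $E(f)$, such that $\Lambda(f,p)$ is finite in each of the following cases.
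\begin{enumerate}
\item[(a)] $f(x)=\frac12\|Ax-b\|^2$ with arbitrary $A\in\R^{m\times n}$ and $b\in\R^m$, and $p\notin E_n$.
\item[(b)] $f(x)=\frac12\|Ax-b\|^2$ with data in general position, and $p\in(0,1)$ is arbitrary.
\item[(c)] $f$ is real analytic on $\R^n$ and satisfies \eqref{eq.origin}, and $\deg p\ge n$.
\item[(d)] $f$ is any loss satisfying Assumption~\ref{ass}(i), and $p\notin E(f)$.
\end{enumerate}
In cases (a) and (b), $|\Lambda(f,p)|\le N_n$.
\end{theorem}

\begin{proof}
As $f$ ranges over the convex quadratics on $\R^n$ and $p$ over $(0,1)$, the sets $\Lambda(f,p)$ form a definable family. Let $E_n$ be the set of $p$ for which some member contains an interval. This set is definable. By Proposition~\ref{prop.degree}, it contains only algebraic numbers of degree less than $n$, so it is finite by (D1). Now (D1) gives (a) and the bound $N_n$. Part (b) is Proposition~\ref{prop.ls}(ii), part (c) is Proposition~\ref{prop.degree}, and part (d) follows from Proposition~\ref{prop.semi} and (D3).
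\end{proof}

\section{Convergence rate}

In this section Assumption~\ref{ass} holds. Let $\Scal$ be the set of stationary points in $\mathbb B_R$; it contains $0$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $(f,p,\lambda,\beta,\mu,R)$.

\begin{lemma}\label{lem.eb}
If $\lambda\notin\Lambda(f,p)$, then $\Scal$ is finite and $\dist(x,\Scal)\le C\rho(x)$ for all $x\in\mathbb B_R$.
\end{lemma}

\begin{proof}
Fix $x^*\in\Scal$ with support $I$. Let $x$ be near $x^*$, and let $\tilde x$ be obtained from $x$ by setting the entries outside $I$ to zero. For $i\notin I$, the $i$th entry of the residual vector has modulus at least $\frac12\lambda p|x_i|^p\ge|x_i|$. So $\|x-\tilde x\|\le\rho(x)$. For $i\in I$, that entry is $x_i\nabla_iF(x)$, with $x_i$ bounded away from zero.

The leading term in \eqref{eq.expand} is continuous and positively homogeneous in $v$, and it is nonzero for $v\ne0$. Hence, with constants that depend for the moment on $x^*$,
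\begin{equation}\label{eq.local}
c\|\tilde x-x^*\|\le\|\nabla_IF(\tilde x)\|\le\|\nabla_IF(x)\|+L_f\|x-\tilde x\|\le C\rho(x).
\end{equation}
Thus $\|x-x^*\|\le C\rho(x)$ near $x^*$. The compact set $\Scal$ is therefore discrete, hence finite. On the rest of $\mathbb B_R$, outside these finitely many neighborhoods, the continuous function $\rho$ has a positive lower bound.
\end{proof}

\begin{lemma}\label{lem.step}
Let $\lambda\notin\Lambda(f,p)$. Put $V_k:=F(x^k,\epsilon^k)+\mu^{pk}$ and $\delta_k:=V_k-V_{k+1}$. Then $\delta_k>0$, and there is $\kappa>0$, depending only on $(f,p,\lambda,\beta,\mu,R)$, such that for all $k\ge0$,
\begin{align}
\|x^{k+1}-x^k\|+\rho(x^{k+1})+\dist(x^{k+1},\Scal)&\le\kappa\sqrt{\delta_k},\label{eq.step1}\\
\dist(V_{k+1},F(\Scal))&\le\kappa\delta_k.\label{eq.step2}
\end{align}
\end{lemma}

\begin{proof}
Put $t_k:=\|x^{k+1}-x^k\|+\mu^{pk/2}$. Proposition~\ref{prop.descent} gives
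\[
\delta_k\ge(\beta-L_f/2)\|x^{k+1}-x^k\|^2+(1-\mu^p)\mu^{pk}\ge ct_k^2.
\]
It suffices to bound the left sides of \eqref{eq.step1} and \eqref{eq.step2} by $Ct_k$ and $Ct_k^2$. Both left sides are at most $C$, so we may assume that $t_k$ is below a small fixed constant. Note that $\|\epsilon^k\|\le R\mu^k\le Rt_k$.

For $i\in\mathcal I(x^{k+1})$, optimality in the subproblem reads
\begin{equation}\label{eq.opt}
\nabla_if(x^k)+\beta(x_i^{k+1}-x_i^k)+\lambda w_i^k\sign(x_i^{k+1})=0.
\end{equation}
Hence $w_i^k\le C$, that is, $|x_i^k|+\epsilon_i^k\ge2\ell$ for a constant $\ell>0$. For small $t_k$ this gives $|x_i^{k+1}|\ge\ell$, and so $|w_i^k-p|x_i^{k+1}|^{p-1}|\le Ct_k$. Now \eqref{eq.opt} yields $\rho(x^{k+1})\le Ct_k$. By Lemma~\ref{lem.eb}, some $\bar x\in\Scal$ satisfies $\|x^{k+1}-\bar x\|\le Ct_k$. This proves \eqref{eq.step1}.

The nonzero entries of $x^{k+1}$ and of the points of $\Scal$ are bounded away from zero. For small $t_k$, the points $x^{k+1}$ and $\bar x$ therefore have the same signs. On their common support, the gradient of $F$ vanishes at $\bar x$ and is Lipschitz nearby. So $|F(x^{k+1})-F(\bar x)|\le Ct_k^2$. Finally, subadditivity of $t\mapsto t^p$ gives
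\[
0\le V_{k+1}-F(x^{k+1})\le(\lambda nR^p+1)\mu^{pk}\le Ct_k^2,
\]
and \eqref{eq.step2} follows.
\end{proof}

The main result can now be stated.

\begin{theorem}\label{thm.rate}
Let $(f,p)$ be as in one of the cases (a)--(d) of Theorem~\ref{thm.finite}. For all but finitely many $\lambda>0$, there are $\gamma\in(0,1)$ and $C>0$, depending only on $(f,p,\lambda,\beta,\mu,R)$, such that every run of Algorithm~\ref{alg} satisfying Assumption~\ref{ass} has the following properties.
\begin{enumerate}
\item[(i)] The iterates converge to a stationary point $x^*$, and $\|x^k-x^*\|\le c_1\gamma^k$ for all $k$, where $c_1$ may depend on the run.
\item[(ii)] For each $\tau\in(0,\frac12)$, at most $C\log(1/\tau)$ indices $k$ satisfy $\rho(x^k)+\dist(x^k,\Scal)>\tau$.
\end{enumerate}
The exceptional values of $\lambda$ depend only on $(f,p)$, and there are at most $N_n$ of them in cases (a) and (b). For every least squares loss and every $p\in(0,1)$, properties (i) and (ii) also hold for all sufficiently small $\lambda>0$.
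\end{theorem}

\begin{proof}
By Theorem~\ref{thm.finite} and Proposition~\ref{prop.ls}(i), it suffices to prove (i) and (ii) for $\lambda\notin\Lambda(f,p)$.

(i) The sequence $V_k$ decreases to a finite limit $\zeta$, so $\delta_k\to0$. By \eqref{eq.step2}, $\zeta$ lies in the finite set $F(\Scal)$, and for large $k$ we have $V_{k+1}-\zeta\le\kappa(V_k-V_{k+1})$. Thus
\[
V_{k+1}-\zeta\le\gamma^2(V_k-\zeta),\qquad\gamma:=\sqrt{\kappa/(\kappa+1)}.
\]
By \eqref{eq.step1}, $\|x^{k+1}-x^k\|\le\kappa\sqrt{V_k-\zeta}=O(\gamma^k)$. Summing the tail gives convergence at the stated rate. The limit is stationary because $\rho(x^k)\to0$.

(ii) Put $\delta:=(\tau/\kappa)^2$. By \eqref{eq.step1}, if the index $k+1$ is counted in (ii), then $\delta_k>\delta$. For such $k$ and all $s\in[V_{k+1},V_k]$, inequality \eqref{eq.step2} gives $\delta+\dist(s,F(\Scal))\le(\kappa+2)\delta_k$. Hence
\[
\int_{V_{k+1}}^{V_k}\frac{ds}{\delta+\dist(s,F(\Scal))}\ge\frac1{\kappa+2}.
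\]
These intervals do not overlap, and all $V_k$ and all points of $F(\Scal)$ lie in a fixed interval of length $C$. The number of such $k$ is therefore at most
\[
(\kappa+2)\sum_{a\in F(\Scal)}\int_{a-C}^{a+C}\frac{ds}{\delta+|s-a|}\le2(\kappa+2)|\Scal|\log(1+C\kappa^2/\tau^2).\qedhere
\]
\end{proof}

For the same values of $\lambda$, the function $F$ has KL exponent $\frac12$ at every stationary point $x^*$, so the result is also useful for other descent methods. To see this, let $I=\mathcal I(x^*)$ and let $x$ be near $x^*$. If $x_i\ne0$ for some $i\notin I$, then the $i$th entry of every limiting subgradient of $F$ at $x$ has modulus at least one. Otherwise \eqref{eq.local} gives $|F(x)-F(x^*)|\le C\|x-x^*\|^2\le C\|\nabla_IF(x)\|^2$.

\section{Examples}\label{sec.ex}

This section shows that several exceptions in Theorem~\ref{thm.rate} are necessary. We use the usual slow approach to a saddle-node, allowing for the perturbations $\epsilon^k$.

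\begin{lemma}\label{lem.fold}
Let $x^*\in\R^n_{++}$ be stationary, with $f$ analytic near $x^*$. Suppose that $H:=\nabla^2F(x^*)$ is positive semidefinite, that its kernel is spanned by a unit vector $v$, and that $\nabla^3F(x^*)[v,v,v]\ne0$. Then $\|x^k-x^*\|=\Theta(1/k)$ for every run that starts in a certain nonempty open set of pairs $(x^0,\epsilon^0)$.
\end{lemma}

\begin{proof}
Choose the sign of $v$ so that $a:=\nabla^3F(x^*)[v,v,v]/(2\beta)>0$. Near $(x^*,0)$ the iteration is
\[
x^{k+1}=x^k-\beta^{-1}\nabla F(x^k)+O(\|\epsilon^k\|).
\]
Write $x^k-x^*=s_kv+u^k$ with $u^k\perp v$, and put $e_k:=\|u^k\|+\|\epsilon^k\|^{1/2}$. The nonzero eigenvalues of $H$ lie in $(0,L_f]\subset(0,2\beta)$. Hence there is $\vartheta<1$ such that, for small $\eta>0$, the conditions $0<s_k<\eta^2$ and $e_k<\eta s_k$ imply
\[
s_{k+1}=s_k-(a+O(\eta))s_k^2,\qquad e_{k+1}\le\vartheta e_k+O(s_k^2)\le(\vartheta+O(\eta))\eta s_k.
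\]
For small $\eta$, these open conditions pass from $k$ to $k+1$, and $a/2\le1/s_{k+1}-1/s_k\le2a$.
\end{proof}

\paragraph{Exceptional values of $\lambda$ occur.}
Given $p$ and $\lambda_1,\dots,\lambda_n>0$, let $A$ be the identity, and put
\[
\xi_i:=(\lambda_ipq)^{1/(2-p)},\qquad b_i:=(2-p)\xi_i/q.
\]
These data are in general position, and the iteration decouples. For $\lambda=\lambda_i$, the first two derivatives of $\frac12(t-b_i)^2+\lambda t^p$ vanish at $\xi_i$, and the third is positive. By Lemma~\ref{lem.fold}, the $i$th coordinate converges at the exact rate $1/k$ from an open set of starting points.

\paragraph{Case (c) fails for every rational $p$.}
For rational $p\in(0,1)$ and $x\in\R^2$, put
\[
h(x):=\frac{\|x-(2,2)\|^2-1}{1+\|x\|^2},\qquad f(x):=\Big(\sum_{i=1}^2\big(x_i^2+h(x)^4\big)^{p/2}\Big)^{-1}+h(x)^3.
\]
The function $h$ and its derivatives are bounded, and each $x_i^2+h^4$ is bounded away from zero. So $f$ is analytic, semi-algebraic and bounded, with bounded Hessian. Also $\nabla_if(0)=-4(147-p\,7^{-2p-1})\ne0$, so \eqref{eq.origin} holds.

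Near $(3,2)$, the functions $P:=x_1^p+x_2^p$ and $h$ form a coordinate system, in which
\[
F=1/P+\lambda P+h^3+O(h^4).
\]
The hypotheses of Lemma~\ref{lem.fold} do not depend on the coordinates, and they hold at $(P,h)=(\lambda^{-1/2},0)$. Thus PIRL1 converges sublinearly from an open set of starting points for every $\lambda$ in an interval. For $n=2$, the condition $\deg p\ge n$ in (c) is therefore necessary and sufficient for the conclusion to hold for all losses in that class.

\paragraph{Any exponent can be exceptional in case (d).}
Fix $p\in(0,1)$ and write $x=(s+t,s-t)$. Let
\[
f(x):=\chi(s,t)\Big((s-1)^2+q\,\frac{1-s}{s}\,t^2+t^3\Big),
\]
where $\chi$ is a $C^2$ semi-algebraic function with compact support in $\{s>0\}$ that equals $1$ near $[\frac12,1]\times\{0\}$. Let $s\in(\frac12,1)$ and $\lambda=(1-s)s^q/p$. At $(s,0)$ we have
\[
F_s=F_t=F_{st}=F_{tt}=0,\qquad F_{ss}=2-2q(1-s)/s>0,\qquad F_{ttt}=6.
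\]
Lemma~\ref{lem.fold} again applies for an interval of values of $\lambda$.

\section{Conclusion}

Under each of four conditions on the loss and the exponent, the sublinear case in the rate theorem of Wang, Zeng and Wang is needed for only finitely many regularization parameters. For all other parameters PIRL1 converges linearly from every starting point, with no assumption on its limit or on a KL exponent. The constants in the rates are not explicit. For least squares one case remains open: $p$ lies in the finite set $E_n$, the data are not in general position, and $\lambda$ is not small.

\end{document}
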